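\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\C{{\mathbb{C}}}
\def\A{{\mathcal{A}}}
\def\W{{\mathcal{W}}}
\def\I{{\mathcal{I}}}
\def\RGA{{\textrm{RGA}}}
\def\IRGA{{\textrm{IRGA}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On Pinning the Phase of the\\ Inverse Relative Gain Array of a\\ Complex Positive-Definite Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-24pt}
\begin{abstract}
Uhlmann and Wang conjectured, and recently proved, that the inverse relative gain array (IRGA) of a real symmetric positive-definite matrix of order $n\leq 6$ is entrywise nonnegative. In this paper we determine how much of this property survives for complex Hermitian positive-definite matrices. For $3\leq n\leq 6$ we prove that every nonzero entry of the IRGA has argument strictly between $-(n-2)\pi/6$ and $(n-2)\pi/6$, and we construct examples attaining every argument in that range. For $n\geq 7$ all arguments occur. The real theorem is a special case, because the sector for $n=6$ contains no negative number. On the other hand, the real part of the complex IRGA is always doubly-stochastic if and only if $n\leq 5$, and we give a $6\times 6$ counterexample with Gaussian-integer entries. All of the proofs can be checked by hand.\\
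~\\
{\bf Keywords}: Dimension Pinning, Hadamard Product, Majorization, Newton's Inequalities, Numerical Range, Relative Gain Array.
\end{abstract}

\section{Introduction}

A property that holds only in a few low dimensions may depend on the field of scalars as much as on the dimension. This matters in control and signal processing, where a matrix that is real at steady state usually becomes complex at nonzero frequencies. A guarantee about the sign of a quantity must then be replaced by a guarantee about its phase, and the real result does not say whether such a replacement exists.

We carry out this replacement for the case study of Uhlmann and Wang\,\cite{uw19}, the matrix function $\IRGA(G)=(G\circ G^{-T})^{-1}$, where $\circ$ is the entrywise product. Table~\ref{tab} gives the exact set of arguments taken by its nonzero entries as $G$ ranges over the $n\times n$ Hermitian positive-definite (PD) matrices. The half-angle grows by $30^\circ$ with each dimension up to six, after which there is no restriction.

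\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n=2$ & $n=3$ & $n=4$ & $n=5$ & $n=6$ & $n\geq 7$\\
\hline
$\theta=0$ & $|\theta|<30^\circ$ & $|\theta|<60^\circ$ & $|\theta|<90^\circ$ & $|\theta|<120^\circ$ & all $\theta$\\
\hline
\end{tabular}
\end{center}
\caption{Arguments $\theta$ of nonzero entries of $\IRGA(G)$, $G$ Hermitian PD.}
\label{tab}
\end{table}

For $n\leq 6$ we also show that an entry vanishes only when a direct-sum decomposition of $G$ forces it to. After reviewing earlier work, we reduce the problem to the signs of at most five trigonometric polynomials. We then construct the examples that bound the angles from below, prove the matching upper bounds, and collect the results in Theorem~\ref{main}.

\section{Background}

The relative gain array $\RGA(G)=G\circ G^{-T}$ is due to Bristol\,\cite{bristol}, and its matrix theory was developed by Johnson and Shapiro\,\cite{js}. Uhlmann and Wang\,\cite{uw19} conjectured that its inverse is nonnegative for PD matrices of order at most six. They proved this for real matrices of order at most four with a sum-of-squares (SOS) certificate, and they gave a counterexample of order seven. Uhlmann\,\cite{u23} discussed the consequence that the diagonal of $G\Lambda G^{-1}$, for real diagonal $\Lambda$, majorizes its spectrum. He also raised the possibility that such a relationship persists for complex $G$.

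The real conjecture was settled in 2026 by Uhlmann and Wang\,\cite{uw26}, who also determined the zero entries. Their analytic proof has two parts. A bordering identity lowers the dimension, and a continuation argument then compares an exact value of $\tr(M^{-1}M^T)$ with a spectral bound. That bound relies on the conjugate pairing of the eigenvalues of a real matrix. They also give a second proof, through an SOS certificate for an inequality on real matrices of order four.

We take three ideas from \cite{uw26}. Lemma~\ref{border} below is the complex form of their bordering identity (their Lemma~2.4). Lemma~\ref{reduce} follows their passage between consecutive dimensions (their Theorem~4.1), modified because our sector is not convex when $n=6$. The trace computation in Lemma~\ref{fourier} is a one-parameter variant of their Lemma~3.3. The new step is to read that computation as a constraint on the Fourier coefficients of a determinant, of the kind Kippenhahn\,\cite{kipp} used to study numerical ranges, and to combine the constraint with Newton's inequalities. No result of \cite{uw19,uw26} is assumed.

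\section{The Complex RGA and its Inverse}

From here on $G$ is Hermitian PD, $K=\RGA(G)$ and $R=\IRGA(G)=K^{-1}$. As in \cite{uw19}, the transpose in the definition is taken without conjugation, so $K_{jk}=G_{jk}(G^{-1})_{kj}$. Both $K$ and $R$ have unit row and column sums. For example,
\begin{equation}
G=\begin{bmatrix}1&i&i\\-i&2&1+i\\-i&1-i&3\end{bmatrix}
\quad\text{gives}\quad
R=\frac1{21}\begin{bmatrix}10&6-i&5+i\\6+i&10&5-i\\5-i&5+i&11\end{bmatrix}.
\end{equation}

It is helpful to regard $K$ as a Gram matrix for the inner product $\langle A,B\rangle=\tr(A^*B)$. Write $G=U^*U$ with $U$ invertible, and put
\[
P_k=Ue_ke_k^TU^{-1},\qquad \A_U=\operatorname{span}_\C\{P_1,\ldots,P_n\}.
\]
Then $\A_U$ is a commutative algebra containing $I$, and $K_{jk}=\langle P_j,P_k\rangle$. In particular, $K$ and $R$ are Hermitian PD. Let $\lambda_k(Q)=\tr(QP_k)$ be the coefficient of $P_k$ in $Q\in\A_U$, and let $\Pi_U$ be the orthogonal projection onto $\A_U$. The {\em dual matrices} $Y_j=\sum_kR_{kj}P_k$ satisfy
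\begin{equation}\label{dual}
\lambda_k(Y_j)=R_{kj},\qquad \langle Y_j,Q\rangle=\lambda_j(Q)\quad(Q\in\A_U).
\end{equation}

The {\em components} of $G$ are the connected components of the graph that joins $j$ and $k$ when $G_{jk}\neq0$. An index set $\I$ is a union of components exactly when $G$ commutes with $\sum_{k\in\I}e_ke_k^T$. Equivalently, $\sum_{k\in\I}P_k$ is Hermitian.

Finally, define the closed sectors
\[
\Sigma_m=\{re^{i\theta}: r\geq0,\ |\theta|\leq m\pi/6\},
\]
and for a square matrix $M$ let $\W(M)$ be the set of all values $v^*Mv$, with $v$ a complex vector. By the Toeplitz--Hausdorff theorem\,\cite{hj}, $\W(M)$ is a convex cone. Hence
\begin{equation}\label{th}
\W(M)=\{\tr(MA):A\succeq0\}.
\end{equation}

\section{Reducing the dimension by two}

Permuting the columns of $U$ relabels the indices. Multiplying $U$ on the left by a positive multiple of a unitary matrix changes neither $R$, the components, nor the cones $\W(Y_j)$. We may therefore move any chosen index to the first position and assume that
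\begin{equation}\label{block}
U=\begin{bmatrix}1&a^*U'\\0&U'\end{bmatrix},\qquad
\A_U=\left\{\begin{bmatrix}x&a^*(Q-xI)\\0&Q\end{bmatrix}:x\in\C,\ Q\in\A_{U'}\right\}.
\end{equation}
Objects associated with $U'$ carry a prime and are indexed by $2,\ldots,n$.

\begin{lemma}\label{border}
There is an $X\in\A_{U'}$ such that, with $z=(I-X^*)a$ and $A=zz^*+XX^*$,
\[
Y_1=R_{11}\begin{bmatrix}1&-z^*\\0&X\end{bmatrix},\qquad X=\Pi_{U'}(A).
\]
Consequently, for $j\geq2$,
\begin{equation}\label{entry}
R_{j1}/R_{11}=\lambda_j(X)=\overline{\tr(Y_j'A)}.
\end{equation}
\end{lemma}

\begin{proof}
The form of $Y_1$ follows from (\ref{block}) and $\lambda_1(Y_1)=R_{11}>0$. By (\ref{dual}), $Y_1$ is orthogonal to the elements of $\A_U$ with $x=0$. This says that
\begin{equation}\label{orth}
\langle X,Q\rangle=a^*Qz\qquad(Q\in\A_{U'}).
\end{equation}
Replacing $Q$ by $(I-X)Q$ and using $XQ=QX$ gives
\[
\langle X,Q\rangle=z^*Qz+\tr(X^*QX)=\langle A,Q\rangle .
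\]
Thus $X=\Pi_{U'}(A)$, and $\lambda_j(X)=\langle Y_j',X\rangle=\langle Y_j',A\rangle$.
\end{proof}

For an invertible $m\times m$ matrix $U$ and a vector $b\in\C^m$, define
\begin{equation}\label{M}
M(U,b)=\begin{bmatrix}1&-b^*\\0&Z\end{bmatrix},\qquad Z=\Pi_U(bb^*).
\end{equation}
We will prove the following statement for $m\leq4$:
\begin{equation}\tag{$S_m$}
\W(M(U,b))\subseteq\Sigma_m\quad\text{for all }U\in GL_m(\C),\ b\in\C^m.
\end{equation}
For $m=0$ the matrix is $[1]$, and the statement is trivial.

\begin{lemma}\label{reduce}
If $(S_m)$ holds, then $\W(Y)\subseteq\Sigma_m$ for every dual matrix $Y$ of order $m+1$. Moreover, every entry of $R$ lies in $\Sigma_m$ when $G$ has order $m+2$.
\end{lemma}

\begin{proof}
We may take $Y=Y_1$ as in Lemma~\ref{border}. Fix a vector $v=(t,b)\in\C\times\C^m$, and let $M=M(U',b)$ and $Z=\Pi_{U'}(bb^*)$. Since $\Pi_{U'}$ is self-adjoint,
\[
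b^*Xb=\langle bb^*,\Pi_{U'}(A)\rangle=\langle Z,A\rangle=\overline{\tr(ZA)}.
\]
With $u=(\bar t,z)$ it follows that
\begin{align*}
\overline{v^*Yv}/R_{11}&=|t|^2-t\,b^*z+z^*Zz+\tr(ZXX^*)\\
&=\tr\big(M\,(uu^*+(0\oplus XX^*))\big).
\end{align*}
By (\ref{th}) this lies in $\W(M)\subseteq\Sigma_m$. The sector is closed under conjugation, so the first claim follows. The second follows from the first, (\ref{entry}) and (\ref{th}). Note that convexity of $\Sigma_m$ has not been used.
\end{proof}

\section{Certifying a sector with trigonometric polynomials}\label{cert}

Fix $1\leq m\leq4$, let $M$ and $Z$ be as in (\ref{M}), and set
\[
H(\alpha)=e^{-i\alpha}M+e^{i\alpha}M^*.
\]
The condition $H(\alpha)\succeq0$ says that $\W(M)$ lies in the half-plane $\re(e^{-i\alpha}w)\geq0$. With $E=0\oplus I_m$, define real functions $\sigma_k$ by
\begin{equation}
\det(H(\alpha)+tE)=\sum_{k=0}^m\sigma_k(\alpha)\,t^{m-k}.
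\end{equation}
Thus $\sigma_k$ is the sum of the principal minors of $H(\alpha)$ of order $k+1$ that contain the first index, and $\sigma_0=2\cos\alpha$.

When $\sigma_0\neq0$, the ratio $\sigma_k/\sigma_0$ is the $k$th elementary symmetric function of the eigenvalues of a Hermitian matrix, namely the Schur complement of the first entry of $H(\alpha)$. This has two consequences. First, a monic polynomial with nonnegative coefficients has no positive root, so
\begin{equation}\label{test}
\sigma_0(\alpha)>0\ \text{ and }\ \sigma_1(\alpha),\ldots,\sigma_m(\alpha)\geq0
\quad\Longrightarrow\quad H(\alpha)\succeq0.
\end{equation}
Second, Newton's inequalities\,\cite{hlp} imply $e_{k-1}e_{k+1}\leq e_k^2$ for the elementary symmetric functions of arbitrary real numbers. Hence, using continuity where $\sigma_0=0$,
\begin{equation}\label{newton}
\sigma_{k-1}(\alpha)\,\sigma_{k+1}(\alpha)\leq\sigma_k(\alpha)^2
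\qquad(\alpha\in\mathbb{R},\ 1\leq k<m).
\end{equation}

The definition of $Z$ enters through the next lemma. Let $c_k$ be the $k$th elementary symmetric function of the eigenvalues of $Z$.

\begin{lemma}\label{fourier}
We have $\sigma_k(\alpha)=e^{-i(k+1)\alpha}p_k(e^{2i\alpha})$, where $p_k$ is a polynomial of degree at most $k+1$ with $p_k(0)=p_k'(0)=c_k$.
\end{lemma}

\begin{proof}
Define $p_k$ by $F(y,t)=\det(M+yM^*+tE)=\sum_kp_k(y)t^{m-k}$. The formula for $\sigma_k$ and the degree bound follow from the description by minors. Also $F(0,t)=\det(Z+tI)$, so $p_k(0)=c_k$. For large $t$ the matrix $Q=(Z+tI)^{-1}$ belongs to $\A_U$, and therefore $\tr(Z^*Q)=b^*Qb$. Jacobi's formula now gives
\[
\frac{\partial_yF(0,t)}{F(0,t)}
=\tr\left(\begin{bmatrix}1&b^*Q\\0&Q\end{bmatrix}\begin{bmatrix}1&0\\-b&Z^*\end{bmatrix}\right)
=1-b^*Qb+\tr(QZ^*)=1.
\]
Comparing coefficients of $t^{m-k}$ yields $p_k'(0)=p_k(0)$.
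\end{proof}

Because $\sigma_k$ is real, the coefficients of $y^l$ and $y^{k+1-l}$ in $p_k$ are conjugate. Also $c_1=\langle I,Z\rangle=\|b\|^2$. The lemma therefore gives, for indices up to $m$,
\begin{equation}\label{forms}
\begin{aligned}
\sigma_1(\alpha)&=\|b\|^2(1+2\cos2\alpha),\\
\sigma_2(\alpha)&=4\cos\alpha\,\re(c_2e^{-2i\alpha}),\\
\sigma_3(\alpha)&=4\cos\alpha\,\re(c_3e^{-3i\alpha})+\kappa,
\end{aligned}
\end{equation}
where $\kappa$ is a real constant. Degenerate cases can be discarded as follows.

\begin{lemma}\label{generic}
In proving $(S_m)$ we may assume that $c_1,\ldots,c_m\neq0$ and, if $m=4$, that $\sigma_2$ and $\sigma_3$ have no common zero.
\end{lemma}

\begin{proof}
The matrix $M(U,b)$ is a real-analytic function on the connected manifold $GL_m(\C)\times\C^m$. Since $\Sigma_m$ is closed, it suffices to treat a dense set of pairs $(U,b)$. We thus only need to show that the real-analytic functions $c_k$, and for $m=4$ the resultant of $p_2$ and $p_3$ (in degrees three and four), are not identically zero.

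For $U=I$ and $b=(1,\ldots,1)^T$ we have $Z=I$, so every $c_k$ is nonzero. For the resultant take $U=U_0\oplus U_0$ and $b=\sqrt3\,(1,0,1,0)^T$. Then $Z=Z_0\oplus Z_0$, where
\[
U_0=\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad Z_0=\begin{bmatrix}2&1\\0&1\end{bmatrix}.
\]
Indeed this $Z$ lies in $\A_U$, and both $\langle Z,P_k\rangle$ and $b^*P_kb$ take the values $3,0,3,0$. With $s=2\cos\alpha$ and $\Delta=t^2+3st+2s^2-1$ we find $\det(H(\alpha)+tE)=\Delta\,(s\Delta-6s-6t)$, so
\[
\sigma_2=13s(s^2-2),\qquad\sigma_3=12s^4-36s^2+6.
\]
The three roots of $p_2$ correspond to $\alpha=\pm\pi/4$ and $\alpha=\pi/2$, where $\sigma_3$ equals $-18$ and $6$ respectively. The resultant is therefore nonzero.
\end{proof}

\section{Toward Pinning the Angles: Examples}\label{examples}

Before applying these tools we show that no smaller sectors are possible. Let $n\geq3$, $\epsilon>0$ and $|\zeta|=1$ with $\zeta\neq1$, and put $\eta=\epsilon^2$ and $\omega=1-\zeta$. If $N$ is the nilpotent matrix with ones on its superdiagonal, then $U=(I-\omega\epsilon N)(I-\epsilon N)^{-1}$ is unit upper triangular, with
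\[
U_{jk}=\zeta\epsilon^{k-j},\qquad(U^{-1})_{jk}=-\zeta\omega^{k-j-1}\epsilon^{k-j}\qquad(j<k).
\]
Set $g_k=\sum_{l=1}^{k-1}\eta^l$ and $h_k=\sum_{l=1}^{n-k}|\omega|^{2l-2}\eta^l$.

\begin{lemma}\label{product}
For $G=U^*U$,
\begin{equation}
R_{1n}=\frac{\eta^{n-1}}{\det K}\prod_{k=2}^{n-1}\phi_k,\qquad\phi_k=2-\bar\zeta+g_k+|\omega|^2h_k.
\end{equation}
\end{lemma}

\begin{proof}
Multiplication gives $G_{kk}=1+g_k$ and $(G^{-1})_{kk}=1+h_k$, and for $j<k$
\[
G_{jk}=\epsilon^{k-j}(\zeta+g_j),\qquad(G^{-1})_{kj}=-\epsilon^{k-j}\bar\omega^{k-j-1}(\bar\zeta-\bar\omega h_k).
\]
Thus $K_{jk}=-x_jy_k$ for $j<k$, where
\[
x_j=(\eta\bar\omega)^{-j}(\zeta+g_j),\qquad y_k=\bar\omega^{-1}(\eta\bar\omega)^k(\bar\zeta-\bar\omega h_k).
\]
The matrix $L=K+xy^T$ is therefore lower triangular, with diagonal entries
\[
L_{kk}=(1+g_k)(1+h_k)+x_ky_k=\phi_k/\bar\omega\neq0.
\]
By the Sherman--Morrison formula, $R=L^{-1}+(\det L/\det K)\,L^{-1}xy^TL^{-1}$. Now $(L^{-1})_{1n}=0$, $(L^{-1}x)_1=x_1/L_{11}$ and $(y^TL^{-1})_n=y_n/L_{nn}$. Since $x_1y_n=\eta^{n-1}\bar\omega^{n-2}$, the formula follows.
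\end{proof}

For $\zeta=e^{i\pi/3}$ we have $\phi_k=\sqrt3\,e^{i\pi/6}+g_k+h_k$. As $\eta$ runs from $0$ to $\infty$, the argument of each factor moves continuously from $\pi/6$ to $0$. Hence $R_{1n}$ takes every argument in $(0,(n-2)\pi/6)$. The entry $R_{n1}$ takes the opposite arguments, and the diagonal entries have argument zero.

The same formula certifies an integer example. Take $n=6$, $\zeta=i$ and $\eta=1/10$, and scale row and column $j$ of $G$ by $\epsilon^{1-j}$, which does not change $K$. The result is the Hermitian PD matrix with upper triangle
\begin{equation}\label{six}
\begin{bmatrix}
1&i&i&i&i&i\\
&11&1+10i&1+10i&1+10i&1+10i\\
&&111&11+100i&11+100i&11+100i\\
&&&1111&111+1000i&111+1000i\\
&&&&11111&1111+10000i\\
&&&&&111111
\end{bmatrix}.
\end{equation}
Its entry $R_{16}$ is a positive multiple of
\[
(2.3496+i)(2.358+i)(2.351+i)(2.3111+i),
\]
where the decimals are exact. Each real part lies between $\cot(\pi/6)=\sqrt3$ and $\cot(\pi/8)=1+\sqrt2$. So $\pi/2<\arg R_{16}<2\pi/3$, and $\re R_{16}<0$.

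In dimension seven we use a complex family with the same symmetry as the real counterexample in \cite[Example~3.9]{uw26}. Again with $\eta=\epsilon^2$, let
\[
U=I+\epsilon\sum_{k=2}^6(e_1e_k^T+e_ke_7^T)+\eta\tau\,e_1e_7^T,\qquad\tau\in\C.
\]
For $2\leq k,l\leq6$, the formula $K_{jk}=\langle P_j,P_k\rangle$ gives
\begin{align*}
K_{17}&=\eta^2(5-\bar\tau)\tau,&K_{1k}&=-\eta-\eta^2(5-\bar\tau),\\
K_{k7}&=-\eta-\eta^2\tau,&K_{kl}&=(1+2\eta)\delta_{kl}+\eta^2.
\end{align*}
Taking the Schur complement of the middle block shows that $R_{17}$ is a positive multiple of
\[
5\big(1+\eta(5-\bar\tau)\big)(1+\eta\tau)-(1+2\eta+5\eta^2)(5-\bar\tau)\tau.
\]
For $\epsilon=1/4$ and $\tau=5/2+u$ this equals
\begin{equation}\label{seven}
\tfrac98|u|^2-\tfrac{15}{32}-5i\im u,
\end{equation}
whose values cover a neighborhood of zero as $u$ ranges over $\C$. Every argument therefore occurs for $n=7$, and also for $n>7$ by taking a direct sum with an identity matrix.

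\section{The $3\times3$, $4\times4$ and $5\times5$ cases}\label{small}

By Lemma~\ref{reduce} these cases require $(S_1)$, $(S_2)$ and $(S_3)$. We return to the notation of Section~\ref{cert} and make the assumptions of Lemma~\ref{generic}. What we show about $\sigma_k$ holds whenever $k\leq m\leq4$.

\paragraph{The sign of $\sigma_1$.}
By (\ref{forms}), $\sigma_1$ is positive for $|\alpha|<\pi/3$, zero at $\pm\pi/3$, and negative at $\pi/2$. If $m=1$, then (\ref{test}) gives $H(\alpha)\succeq0$ for $|\alpha|\leq\pi/3$. The intersection of the corresponding half-planes is $\Sigma_1$, which proves $(S_1)$.

\paragraph{The sign of $\sigma_2$.}
Write
\[
\sigma_2(\alpha)=4|c_2|\cos\alpha\,\cos2(\alpha-\beta),\qquad-\pi/2<\beta\leq\pi/2.
\]
By (\ref{newton}) the function $\sigma_1^2-\sigma_0\sigma_2$ is nonnegative, so $\sigma_2(\pm\pi/3)\leq0$. If equality held at either point, this function would have a minimum there. That would force $\sigma_2'=0$ at the same point, which is impossible because $\cos2(\alpha-\beta)$ has only simple zeros. Hence $\cos(2\pi/3\pm2\beta)<0$, that is, $\cos2\beta>\sqrt3\,|\sin2\beta|$. We conclude that
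\begin{equation}\label{beta}
|\beta|<\pi/12.
\end{equation}
The zeros $\beta_\pm=\beta\pm\pi/4$ of $\sigma_2$ thus satisfy
\[
-\pi/3<\beta_-<-\pi/6,\qquad\pi/6<\beta_+<\pi/3,
\]
and $\sigma_0,\sigma_1,\sigma_2$ are positive on $(\beta_-,\beta_+)$. If $m=2$, then $H(\alpha)\succeq0$ for $|\alpha|\leq\pi/6$, which proves $(S_2)$.

\paragraph{The sign of $\sigma_3$.}
Write
\[
\sigma_3(\alpha)=4|c_3|\cos\alpha\,\cos3(\alpha-\gamma)+\kappa,\qquad-\pi/3<\gamma-\beta\leq\pi/3.
\]
At each zero of $\sigma_2$, (\ref{newton}) gives $\sigma_1\sigma_3\leq0$. Therefore
\begin{equation}\label{signs}
\kappa=\sigma_3(\pi/2)\geq0,\qquad\sigma_3(\beta_\pm)\leq0.
\end{equation}
It follows that $\cos3(\beta_\pm-\gamma)\leq0$. With $x=3(\gamma-\beta)$, these two inequalities read $\cos(3\pi/4\pm x)\leq0$, or $\cos x\geq|\sin x|$. So $|x|\leq\pi/4$, and by (\ref{beta})
\begin{equation}\label{gamma}
|\gamma-\beta|\leq\pi/12,\qquad|\gamma|<\pi/6.
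\end{equation}
The interval $(\gamma-\pi/6,\gamma+\pi/6)$ is then contained in $(\beta_-,\beta_+)$. Since $\kappa\geq0$,
\begin{equation}\label{arc}
\sigma_0(\alpha),\,\sigma_1(\alpha),\,\sigma_2(\alpha),\,\sigma_3(\alpha)>0\qquad\text{for }|\alpha-\gamma|<\pi/6.
\end{equation}
This interval contains zero. If $m=3$, then $H(0)\succeq0$, which proves $(S_3)$.

\section{The $6\times6$ case}\label{big}

Now let $m=4$. We will prove that $\sigma_4(\gamma)\geq0$ by interpolating $\sigma_4$ at the zeros of $\sigma_3$.

Since $\sigma_2$ and $\sigma_3$ have no common zero, the inequalities (\ref{signs}) are strict. The function $\sigma_3$ has period $\pi$, so it has the signs $+,-,+,-,+$ at the five points
\[
\gamma<\beta_+<\pi/2<\beta_-+\pi<\gamma+\pi.
\]
It therefore has zeros $\alpha_1<\alpha_2<\alpha_3<\alpha_4$, one in each gap. As $\deg p_3\leq4$, they are simple and are its only zeros in this period. The signs of $\sigma_3'(\alpha_j)$ are thus $-,+,-,+$.

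The function $\sigma_2$ is positive at $\gamma$ and changes sign exactly at the three middle points, so the signs of $\sigma_2(\alpha_j)$ are $+,-,+,-$. By (\ref{newton}), $\sigma_2(\alpha_j)\sigma_4(\alpha_j)\leq0$. Hence
\begin{equation}\label{nu}
\nu_j=\sigma_4(\alpha_j)/\sigma_3'(\alpha_j)\geq0\qquad(j=1,2,3,4).
\end{equation}

Let $V$ be the space of real-valued functions $e^{-5i\alpha}p(e^{2i\alpha})$ with $\deg p\leq5$ and $p(0)=p'(0)$. The coefficients of such a $p$ have the form $(c,c,d,\bar d,\bar c,\bar c)$, so $V$ has real dimension four. By Lemma~\ref{fourier} it contains $\sigma_4$. We claim that it also contains the four real functions
\begin{equation}\label{basis}
f_j(\alpha)=\sigma_3(\alpha)\,\frac{4\sin^2(\alpha_j-\alpha)-1}{\sin(\alpha_j-\alpha)},
\end{equation}
whose singularities are removable. To see this, put $y=e^{2i\alpha}$ and $v=ye^{-2i\alpha_j}$. Then
\[
\sin(\alpha_j-\alpha)=\frac{e^{i(\alpha_j-\alpha)}}{2i}(1-v),\qquad4\sin^2(\alpha_j-\alpha)-1=-\frac{1-v+v^2}{v},
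\]
and so
\[
f_j(\alpha)=-2ie^{i\alpha_j}\,e^{-5i\alpha}\,p_3(y)\left(1+\frac{v^2}{1-v}\right).
\]
Because $1-v$ divides $p_3(y)$, the product of the last two factors is a polynomial in $y$ of degree at most five. Its constant and linear coefficients are those of $p_3$, which are equal. This proves the claim.

We have $f_j(\alpha_l)=0$ for $l\neq j$, and $f_j(\alpha_j)=\sigma_3'(\alpha_j)\neq0$. The $f_j$ therefore form a basis of $V$, and
\begin{equation}\label{certificate}
\sigma_4=\nu_1f_1+\nu_2f_2+\nu_3f_3+\nu_4f_4.
\end{equation}
By (\ref{arc}) and periodicity, $\pi/6\leq\alpha_j-\gamma\leq5\pi/6$. Thus $\sin(\alpha_j-\gamma)\geq1/2$, and (\ref{basis}) gives $f_j(\gamma)\geq0$. It follows from (\ref{nu}) and (\ref{certificate}) that $\sigma_4(\gamma)\geq0$.

Now (\ref{test}) and (\ref{arc}) give $H(\gamma)\succeq0$. Every nonzero element of $\W(M)$ therefore has argument of absolute value at most $\pi/2+|\gamma|$, which is less than $2\pi/3$ by (\ref{gamma}). This proves $(S_4)$.

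\section{The Exact Range in Every Dimension}

Only the boundaries of the sectors remain to be examined, and we do so in the proof of the main result.

\begin{theorem}\label{main}
Let $\Theta_n\subseteq(-\pi,\pi]$ be the set of arguments of nonzero entries of $\IRGA(G)$, as $G$ ranges over the $n\times n$ Hermitian positive-definite matrices. Then
\[
\Theta_n=\begin{cases}
\{0\},&n\leq2,\\
\big(-(n-2)\pi/6,\ (n-2)\pi/6\big),&3\leq n\leq6,\\
(-\pi,\pi],&n\geq7.
\end{cases}
\]
For $n\leq6$, the $(j,k)$ entry of $\IRGA(G)$ is zero if and only if $j$ and $k$ lie in different components of $G$.
\end{theorem}

\begin{proof}
All of the listed arguments occur by Section~\ref{examples}. Entries between different components vanish because the IRGA respects direct sums. The case $n=1$ is trivial, so let $2\leq n\leq6$. By Sections~\ref{small} and~\ref{big} and Lemma~\ref{reduce}, every entry lies in $\Sigma_{n-2}$, and the diagonal entries are positive.

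Suppose that an off-diagonal entry, which we may take to be $R_{j1}$, lies on the boundary of $\Sigma_{n-2}$ in $\C$. This includes the possibility that it is zero. Use the notation of Lemma~\ref{border}, and put $Y=Y_j'$ and $\xi=\tr(YA)=\overline{\lambda_j(X)}$. The point $\xi$ belongs to the convex cone $\W(Y)\subseteq\Sigma_{n-2}$ and is not interior to it. A supporting line at $\xi$ passes through the origin, so for some $\alpha$
\[
S=e^{-i\alpha}Y+e^{i\alpha}Y^*\succeq0,\qquad\tr(SA)=2\re(e^{-i\alpha}\xi)=0.
\]
Since $A\succeq XX^*$, this forces $SX=0$. If $\lambda_k(X)\neq0$, then $P_k'=XP_k'/\lambda_k(X)$ and hence $SP_k'=0$. Taking the trace and using (\ref{dual}), we obtain
\begin{equation}\label{edge}
e^{-i\alpha}R'_{kj}+e^{i\alpha}\delta_{kj}=0\qquad\text{whenever }\lambda_k(X)\neq0.
\end{equation}

Suppose first that $\xi\neq0$ and $n\geq3$. Then (\ref{edge}) applies to $k=j$, and $R'_{jj}>0$ gives $e^{2i\alpha}=-1$. Thus $\xi$ is real. But the boundary of $\Sigma_{n-2}$ contains no nonzero real number. This contradiction completes the determination of $\Theta_n$.

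Suppose next that $\xi=0$, and assume by induction the statement about zeros for $G'=U'^*U'$. We have $\lambda_j(X)=0$, and (\ref{edge}) shows that $\lambda_k(X)=0$ for every other $k$ with $R'_{kj}\neq0$. So $\lambda_k(X)=0$ throughout the component $\I$ of $G'$ that contains $j$. The matrix $P=\sum_{k\in\I}P_k'$ is then a Hermitian projection with $XP=PX=0$. By (\ref{orth}),
\[
0=\langle X,P\rangle=a^*P(I-X^*)a=a^*Pa,
\]
so $Pa=0$. By (\ref{block}), $\sum_{k\in\I}P_k=0\oplus P$ is Hermitian. Hence $\I$ is a union of components of $G$, and it contains $j$ but not $1$.
\end{proof}

For real $G$ the entries of $R$ are real, and $\pi\notin\Theta_n$ when $n\leq6$. Theorem~\ref{main} therefore contains both the nonnegativity and the support statements of \cite[Theorem~1.1]{uw26}. For complex $G$, double stochasticity and its consequences stop one dimension earlier.

\begin{corollary}\label{cor}
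Each of the following statements holds for all $n\times n$ Hermitian positive-definite $G$ if and only if $n\leq5$. In the last two, $B=G\diag(\lambda)G^{-1}$ with $\lambda\in\C^n$ arbitrary.
\begin{enumerate}
\item The entrywise real part of $\IRGA(G)$ is doubly-stochastic.
\item If the diagonal of $B$ is real, then it majorizes $\re\lambda$.
\item If the diagonal of $B$ is real and positive, then every eigenvalue of $B$ has positive real part.
\end{enumerate}
\end{corollary}

\begin{proof}
For $n\leq5$ the first statement follows from Theorem~\ref{main} and the unit row and column sums. The diagonal of $B$ is $d=K\lambda$, so $\re\lambda=(\re R)\,d$ when $d$ is real. Thus the first statement implies the second, and the second implies the third.

For $n\geq6$, let $G$ be the matrix (\ref{six}), padded with an identity block if necessary. Take $d=e_6+\delta(1,\ldots,1)^T$ with $0<\delta<-\re R_{16}$, and put $\lambda=Rd$. Then $B$ has the positive diagonal $d$, while $\re\lambda_1=\re R_{16}+\delta<0$. So all three statements fail.
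\end{proof}

\section{Discussion}

Dimension pinning, as proposed in \cite{uw19}, brackets a property between proofs in low dimensions and counterexamples in higher ones. For the IRGA of a complex Hermitian PD matrix the bracket closes at two different places. The entries stay in the closed right half-plane through dimension five, and they avoid the negative real axis through dimension six. For real matrices these two properties coincide. Corollary~\ref{cor} shows that the distinction has practical content, since a stability test based on the diagonal of $G\Lambda G^{-1}$ is valid for real $G$ of order six but can fail for complex $G$ of the same order.

The proof also indicates why the last dimension is six. Inequality (\ref{arc}) keeps the zeros of $\sigma_3$ at least $30^\circ$ from $\gamma$, and this is exactly the distance at which the factor $4\sin^2(\alpha_j-\gamma)-1$ in (\ref{basis}) becomes nonnegative. The certificate (\ref{certificate}) has only four terms, but its nodes depend on the matrix. It is not a polynomial SOS decomposition, and we make no claim about whether the polynomial $J_{612}$ of \cite{uw19} has one.

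\end{document}
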